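# Minimax Rates for Two-Phase $Q$-learning: The Value of Randomization and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-phase $Q$-learning first learns which actions minimize a constraint cost and then maximizes reward over those actions. Chow, Yu and Pavone stated an asymptotic convergence theorem for this method and left its rate open. We determine the minimax rate for the underlying problem, with no assumption on action gaps or ties. An exactly optimal policy can always be taken deterministic and Markov, yet the rate depends on the kind of policy returned. For horizon $T$ and accuracy $\varepsilon$ at all states, the number of samples needed per state-action pair is, up to logarithms, $T^5/\varepsilon^2$ for deterministic Markov policies, $T^4/\varepsilon^2$ for randomized Markov policies, and $T^3/\varepsilon^2$ for policies with memory. The first bound is tight up to an absolute constant, and so is the second when $\varepsilon\le 1/T$.

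## 1 Introduction

Many control problems have a requirement that takes priority over revenue. Chow, Yu and Pavone [4] study a vehicle sharing operator who must meet a utilization target while accepting profitable bids. Their algorithm maintains two $Q$-functions. The first estimates the constraint cost and selects a set of actions, and the second estimates the best reward obtainable with those actions. Their main theorem asserts component-wise convergence to an optimal pair $(Q^*,H^*)$. Their first open problem asks for a convergence rate.

The difficulty is that the selected set depends discontinuously on the model. An arbitrarily small change in the transition probabilities can remove a valuable action. A learner must therefore keep actions whose status is uncertain, and the small costs of these actions can add up along a trajectory.

*Literature Review*: Two lines of work are relevant. The first concerns lexicographic objectives and goes back to Gábor, Kalmár and Szepesvári [7]. Wray, Zilberstein and Mouaddib [16] allow a tolerance in the first objective. The closest result is due to Skalse et al. [14]. They prove asymptotic convergence of lexicographic $Q$-learning when the tolerance is below the action gap, and bound the limiting loss for any fixed tolerance. Xue et al. [17] obtain regret bounds that depend on a parameter limiting the trade-off between the objectives. These results do not give a minimax rate over all models.

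The second line concerns sample complexity. With one objective, the dependence on the horizon is cubic [1, 2, 5]. It stays cubic for constrained Markov decision processes (MDPs) if a small violation is allowed [10, 15]. Those constrained guarantees concern randomized policies and one initial distribution, whereas $Q$-learning is meant to produce one policy that is good from every state. Gan and Mandal [8] impose constraints after every history in a known model, and show that stationary policies can be suboptimal and hard to optimize. In our problem a deterministic Markov optimum exists and is easy to compute from the model, so the separations below are purely statistical.

*Contributions*: We count samples per state-action pair and, in this summary, omit logarithms.

- We prove that every learner returning a deterministic Markov policy needs order $T^5/\varepsilon^2$ samples. The tolerance method of [14, 16], with standard variance-aware estimates, attains this bound.
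- We introduce a second phase based on a time-varying exponential penalty. It returns a Markov policy mixing at most two actions per state and needs only $T^4/\varepsilon^2$ samples. We prove that this is optimal among randomized Markov policies.
- We show that a deterministic policy with one small counter attains the single-objective rate $T^3/\varepsilon^2$.

The main text contains the algorithms and statements. The proofs are in the appendix.

## 2 Mathematical Model

### 2.1 States, Policies and Samples

As in [4], the state contains a time counter. The finite state space is divided into stages $t=0,\dots,T-1$, followed by a terminal state at stage $T$. Taking an action $u$ from the finite set $U(x)$ incurs cost $D(x,u)\in[0,1]$, earns reward $R(x,u)\in[0,1]$, and leads to the next stage with law $P(\cdot\mid x,u)$. Bounded signed costs and rewards reduce to this case by rescaling. We write $Pf(x,u)=\sum_{x'}P(x'\mid x,u)f(x')$.

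Let $V^\mu(x)$ and $W^\mu(x)$ be the expected total cost and reward of policy $\mu$ started at $x$. All value functions vanish at the terminal state. We consider three classes $\Pi_{MD}\subset\Pi_M\subset\Pi_H$: deterministic Markov policies, randomized Markov policies, and arbitrary history-dependent policies. The history begins at the state where the policy is started.

The learner knows everything except $P$, and may draw independent samples from each $P(\cdot\mid x,u)$. A budget of $n$ samples per pair corresponds to $n$ single-sample iterations of the synchronous algorithm in [4]. Call a pair *random* if its transition law is not a point mass. The learner is given an upper bound $M\ge T$ on the number of random pairs. The total number of pairs is always a valid choice.

### 2.2 The Optimal $Q$-function Pair

The first phase defines
$$Q^*=D+PV^*,\qquad V^*(x)=\min_{u\in U(x)}Q^*(x,u),\qquad U^*(x)=\arg\min_{u\in U(x)}Q^*(x,u).$$
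The second defines
$$H^*=R+PW^*,\qquad W^*(x)=\max_{u\in U^*(x)}H^*(x,u).$$
Fix $\pi^*\in\Pi_{MD}$ attaining the last maximum, so that $V^{\pi^*}=V^*$ and $W^{\pi^*}=W^*$. The *action gap* is $\Delta(x,u)=Q^*(x,u)-V^*(x)$.

In [4], where costs are signed and the budget is zero, the set computed from $Q^*$ is $U^*(x)$ if $V^*(x)=0$ and is empty otherwise. The definition above therefore agrees with theirs whenever theirs is well posed. If the minimal cost at the initial state $x_0$ equals the budget, then $W^*(x_0)$ is the value of their constrained problem. If the budget has slack, their set is empty at $x_0$. We do not treat that case; general constrained MDPs are NP-hard over deterministic policies [6].

### 2.3 Problem Formulation

> **Problem $\mathcal{LEX}$** – Given $\varepsilon,\delta\in(0,1)$ and a class $\Pi$, return $\mu\in\Pi$ such that, with probability at least $1-\delta$,
> $$V^\mu(x)\le V^*(x)+\varepsilon\quad\text{and}\quad W^\mu(x)\ge W^*(x)-\varepsilon\qquad\text{for every }x.\tag{1}$$

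A policy satisfying (1) is *$\varepsilon$-optimal*. Let $n^*(\Pi)$ be the least $n$ such that some learner, drawing at most $n$ samples from each pair, solves Problem $\mathcal{LEX}$ on every model with parameters $T$ and $M$. We write $C,c>0$ for absolute constants and set
$$\iota=\ln(20M/\delta),\qquad \ell=\lceil\log_2(4T/\varepsilon)\rceil .$$

## 3 Two-Phase $Q$-learning

The three algorithms share their first phase. Each phase draws $n$ fresh samples per pair and processes the stages backward.

### 3.1 Phase 1: Estimating the Feasible Set

One cannot simply use the exact minimizers of the current estimate $Q_k$, as [4] does. Suppose $x_0$ leads, at no cost or reward, to a state with two actions. The first has cost $1/2$ and reward $0$. The second has reward $1$ and leads to a cost of $0$ or $1$ with equal probability. The actions are tied, so $H^*=1$ at $x_0$. Start from $Q_0=Q^*$ and $H_0=0$, with single samples and step sizes in $(0,1]$. For $k\ge1$ the error on the second action is symmetric, and nonzero with probability at least $1/2$. That action is thus discarded with probability at least $1/4$ at each iteration, and $\mathbb E H_k\le3/4$ at $x_0$ for all $k$.

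We use a tolerance, together with a batched update in the style of [9] and the variance-aware bonuses of [2]. Suppose $\bar V$ has been computed at stage $t+1$. For each pair at stage $t$, let $\hat m$ and $\hat\sigma^2$ be the sample mean and unbiased sample variance of $\bar V$ over $n$ sampled successors. Set
$$\bar Q(x,u)=\min\Big\{T-t,\ D(x,u)+\hat m+\sqrt{\tfrac{2\hat\sigma^2\iota}{n}}+\tfrac{7T\iota}{3(n-1)}\Big\},\qquad \bar V(x)=\min_u\bar Q(x,u).\tag{2}$$
We call this a *sweep*. It stores a constant number of values per pair. Define
$$\xi=60\sqrt{T^3\iota/n},\qquad g(x,u)=\bar Q(x,u)-\bar V(x),\qquad \hat U(x)=\{u: g(x,u)\le\xi\}.$$
Below, $\mathbb E_x^\pi\sum f$ denotes the expected sum of $f(x_t,u_t)$ along a trajectory of $\pi$ from $x$.

**Lemma 1.** *Let $n\ge T\iota$. With probability at least $1-\delta/4$, the following hold at all states.*

- *(a) $Q^*\le\bar Q\le Q^*+\xi$. Hence $U^*(x)\subseteq\hat U(x)\subseteq\{u:\Delta(x,u)\le2\xi\}$.*
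- *(b) Every $\pi\in\Pi_H$ satisfies $V^\pi(x)\le V^*(x)+\xi+\mathbb E^\pi_x\sum g$. In particular, a greedy policy has cost at most $V^*+\xi$.*
- *(c) $\mathbb E_x^{\pi^*}\sum g\le\xi$.*

### 3.2 Phase 2: Deterministic Markov Policies

Run a second sweep with cost $1-R$ and action sets $\hat U(x)$, and return a greedy policy. Subtracting its $Q$-function from $T-t$ gives an estimate $\bar H$ of $H^*$.

**Theorem 2 (Deterministic Markov policies).** *If $n\ge CT^5\iota/\varepsilon^2$, this policy is $\varepsilon$-optimal with probability at least $1-\delta$. Moreover, for any $n\ge T\iota$ such that $2\xi$ is below every positive action gap, with probability at least $1-\delta$ we have $\hat U=U^*$, $|\bar Q-Q^*|\le\xi$, and $|\bar H-H^*|\le\xi$ on $U^*$.*

Taking $\delta=n^{-2}$ and applying the Borel–Cantelli lemma recovers, for these estimates, the component-wise convergence asserted in [4].

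### 3.3 Phase 2: Randomized Markov Policies

The policy above may spend the tolerance $\xi$ at every stage. We now let each state charge a price for cost, and let that price grow exponentially with the excess cost still to be incurred. Exponential penalties are a classical device; see, for example, [13]. Here the scale of the penalty also drifts with time. Put
$$a=\frac\varepsilon2,\qquad \eta=T\sqrt{\frac\iota n},\qquad \theta=\frac1\xi\sqrt{\frac{2\ell}T},\qquad \kappa=\frac{\theta^2\xi^2}2+\theta\eta .$$

Suppose $\tilde V$ and $\tilde W$ have been computed at stage $t+1$. With $\hat P$ the empirical law of $n$ fresh samples, set
$$\tilde Q=D+\hat P\tilde V,\qquad \tilde H=R+\hat P\tilde W .$$
At each state $x$ of stage $t$, let $\mu(x)$ maximize
$$\langle\nu,\tilde H(x,\cdot)\rangle-a\exp\Big\{\theta\big(\langle\nu,\tilde Q(x,\cdot)\rangle-\bar V(x)+\xi\big)-\kappa(T-t)\Big\}\tag{3}$$
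over probability vectors $\nu$ on $\hat U(x)$. Then set $\tilde V(x)=\langle\mu(x),\tilde Q(x,\cdot)\rangle$ and $\tilde W(x)=\langle\mu(x),\tilde H(x,\cdot)\rangle$.

The objective depends on $\nu$ only through a point of a planar polygon, and it increases in the reward coordinate. It therefore has a maximizer on an edge, so two actions suffice.

**Theorem 3 (Randomized Markov policies).** *If $n\ge CT^4\ell\iota/\varepsilon^2$, the policy defined by (3) is $\varepsilon$-optimal with probability at least $1-\delta$.*

The gain over Theorem 2 arises because the error in $\bar V$ affects the analysis only to second order, through the term $\theta^2\xi^2/2$ in $\kappa$. If only one initial state matters, the randomization can be removed.

**Corollary 4.** *For a given state $x_0$, one can find with probability at least $1-\delta$ a deterministic Markov policy satisfying (1) at $x_0$, using $T^4\iota\,\varepsilon^{-2}\operatorname{polylog}(2T/(\varepsilon\delta))$ samples per pair.*

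### 3.4 Phase 2: Policies with a Counter

The third algorithm adds a rounded running cost to the state, as McMahan and Zhu [12] do for anytime constraints. We apply this device to the estimated gaps.

Let $B=3\ell T$ and $d(x,u)=\lfloor Tg(x,u)/\xi\rfloor$. The augmented state is $(x,b)$ with $b\in\{0,\dots,B\}$, and the counter starts at $B$. Action $u$ is allowed if $d(x,u)\le b$, and it reduces the counter by $d(x,u)$. Some action is always allowed, because $\min_ug(x,u)=0$.

Run a sweep with cost $1-R$ on the augmented model, sharing samples across counter values, and return a greedy policy. In both phases, replace $\iota$ by $\iota+\ln(B+1)$.

**Theorem 5 (Policies with a counter).** *If $n\ge CT^3\ell^2(\iota+\ln\ell)/\varepsilon^2$, this deterministic policy is $\varepsilon$-optimal with probability at least $1-\delta$. It uses $O(\log(T\ell))$ bits of memory.*

## 4 Lower Bounds

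The next theorem applies to every learner, with no restriction on computation or storage.

**Theorem 6 (Lower bounds).** *There is an absolute constant $T_0$ such that, for $T\ge T_0$, $M\ge T^3$, $\varepsilon\le1/120$ and $\delta=1/3$,*
$$n^*(\Pi_{MD})\ge c\,\frac{T^5\ln M}{\varepsilon^2},\qquad n^*(\Pi_M)\ge c\,\frac{T^4\min\{T,\ln(1/\varepsilon)\}\ln M}{\varepsilon^2},\qquad n^*(\Pi_H)\ge c\,\frac{T^3\ln M}{\varepsilon^2}.$$

Combining this with Section 3 and the inclusion $\Pi_{MD}\subset\Pi_M$ gives the main result.

**Corollary 7 (Minimax rates).** *Under the assumptions of Theorem 6,*
$$n^*(\Pi_{MD})=\Theta\Big(\frac{T^5\ln M}{\varepsilon^2}\Big),$$
*and, if also $\varepsilon\le1/T$,*
$$n^*(\Pi_M)=\Theta\Big(\frac{T^4\min\{T,\ln(1/\varepsilon)\}\ln M}{\varepsilon^2}\Big).$$
*For larger $\varepsilon$ the second formula holds up to a factor $O(\ln T)$. Finally, $n^*(\Pi_H)$ equals $T^3\ln M/\varepsilon^2$ up to a factor polynomial in $\ell$.*

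The hard models for $\Pi_{MD}$ and $\Pi_H$ have at most $M$ pairs in total. The hard model for $\Pi_M$ has $\exp(O(T^2\ln(T/\varepsilon)))$ additional pairs with deterministic transitions. If $M$ is instead required to bound all pairs, that lower bound holds once $\ln M\ge CT^2\ln(T/\varepsilon)$.

## 5 Conclusion

We determined the minimax sample complexity of the problem underlying two-phase $Q$-learning. The exponent of the horizon is five for deterministic Markov policies, four for randomized Markov policies, and three for policies with memory.

Three questions remain open: **1)** whether the exponent four is necessary for models with only polynomially many states; **2)** whether Corollary 4 can be improved to the exponent three; and **3)** what the optimal rates are when one counts the total number of adaptively allocated samples, or learns asynchronously from trajectories.

## A Appendix: Technical Proofs

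### A.1 Proof of Lemma 1

We use Theorems 4 and 10 of [11] in the following form. For $n\ge2$ i.i.d. variables in $[0,T]$ with mean $m$ and variance $\sigma^2$, with probability at least $1-5e^{-\iota}$,
$$|\hat m-m|\le\sqrt{\frac{2\hat\sigma^2\iota}n}+\frac{7T\iota}{3(n-1)},\qquad \hat\sigma\le\sigma+T\sqrt{\frac{2\iota}{n-1}}.$$
Apply this at each random pair, conditionally on the samples of later stages. At the other pairs it holds surely. Put $f=\bar Q-D-P\bar V$, and let $\sigma^2(x,u)$ be the variance of $\bar V$ under $P(\cdot\mid x,u)$. Since $D+P\bar V\le T-t$, a union bound gives, with probability at least $1-\delta/4$,
$$0\le f\le3\sigma\sqrt{\iota/n}+15T\iota/n\quad\text{at all pairs.}\tag{4}$$

**Step 1 (Accumulated error).** This is the total variance argument of [1, 2]. Fix any $\pi\in\Pi_H$ and $x$, and put $y=T^{-1}\mathbb E_x^\pi\sum f$. We have $\bar V-P\bar V\le1+f$ and $0\le\bar V+P\bar V\le2T$. Telescoping $\bar V^2$ gives
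$$\mathbb E_x^\pi\sum\sigma^2=-\bar V(x)^2+\mathbb E_x^\pi\sum\big(\bar V^2-(P\bar V)^2\big)\le2T^2(1+y).$$
Let $\rho=\sqrt{T\iota/n}\le1$. By (4) and Cauchy–Schwarz,
$$y\le3\sqrt2\,\rho\sqrt{1+y}+15\rho^2\le3\sqrt2\,\rho+y/2+24\rho^2 .$$
Hence $y\le60\rho$, that is, $0\le\mathbb E_x^\pi\sum f\le\xi$.

**Step 2 (Consequences).** Telescoping $\bar V=D+P\bar V+f-g$ gives
$$\bar V(x)-V^\pi(x)+\mathbb E_x^\pi\sum g=\mathbb E_x^\pi\sum f\in[0,\xi].\tag{5}$$
A greedy policy has $g=0$, so $\bar V\ge V^*$. Taking $\pi=\pi^*$ then gives $\bar V\le V^*+\xi$ and (c). Part (b) follows from the lower bound in (5).

For (a), first note that $\bar Q-Q^*=f+P(\bar V-V^*)\ge0$. Next apply (5) to the policy that plays $u$ and then follows $\pi^*$. This gives $\bar V(x)-Q^*(x,u)+g(x,u)\le\xi$, which is the upper bound. Thus $|g-\Delta|\le\xi$, and the inclusions follow. ∎

### A.2 Proof of Theorem 2

Condition on the first sweep and apply Lemma 1 to the second. Its greedy policy $\mu$ has reward within $\xi$ of the best policy with actions in $\hat U$. Since $\pi^*$ is such a policy, $W^\mu\ge W^*-\xi$. Lemma 1(b) for the first sweep gives $V^\mu\le V^*+(T+1)\xi$. The assumption on $n$ makes $(T+1)\xi\le\varepsilon$.

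If $2\xi$ is below every positive gap, Lemma 1(a) gives $\hat U=U^*$. The same part, applied to each sweep, gives both $Q$-function bounds. ∎

### A.3 Proof of Theorem 3

For $C$ large, $2\xi\sqrt{T\ell}\le\varepsilon$ and $T\eta=\xi\sqrt T/60\le\varepsilon/120$. The functions $\tilde V,\tilde W$ take values in $[0,T]$, and at stage $t+1$ they are independent of the fresh samples at stage $t$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/4$,
$$|(\hat P-P)\tilde V|\le\eta,\qquad|(\hat P-P)\tilde W|\le\eta\quad\text{at all pairs.}\tag{6}$$
Assume (6) and the conclusions of Lemma 1. Backward induction gives
$$|\tilde V-V^\mu|\le T\eta,\qquad|\tilde W-W^\mu|\le T\eta.\tag{7}$$
For $x$ at stage $t$, define
$$Z(x)=\tilde W(x)-W^*(x),\qquad F(x)=\tilde V(x)-V^*(x),\qquad S(x)=a\,e^{\theta F(x)-\kappa(T-t)}.$$

**Step 1 (One-step inequality).** Fix $x$, let $u=\pi^*(x)\in\hat U(x)$, and evaluate $P$ at $(x,u)$. The penalty in (3) at the maximizer equals $S(x)e^\beta$, where
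$$\beta=\theta\big(V^*(x)-\bar V(x)+\xi\big)\in[0,\theta\xi].$$
First-order optimality in the direction of $u$ gives
$$\tilde W(x)\ge\tilde H(x,u)-\theta S(x)e^\beta\big(\tilde Q(x,u)-\tilde V(x)\big).$$
By (6) and the Bellman equations of $\pi^*$, we have $\tilde H(x,u)\ge W^*(x)+PZ-\eta$ and $\tilde Q(x,u)\le V^*(x)+PF+\eta$. With $y=\theta(PF-F(x)+\eta)$, this yields
$$Z(x)\ge PZ-\eta-S(x)e^\beta y.\tag{8}$$
Jensen's inequality and the definition of $\kappa$ give
$$PS\ge S(x)e^{\theta(PF-F(x))+\kappa}=S(x)e^{y+\theta^2\xi^2/2}\ge S(x)e^{y+\beta^2/2}.$$
Bound the exponential below by its tangent at $\beta$, and use $e^{-\beta}\le1-\beta+\beta^2/2$ for $\beta\ge0$:
$$e^{y+\beta^2/2}\ge e^\beta\big(1+y+\beta^2/2-\beta\big)\ge1+e^\beta y .$$
Hence $S(x)e^\beta y\le PS-S(x)$. Substituting in (8),
$$Z(x)-S(x)\ge P(Z-S)-\eta .$$

**Step 2 (Reward and cost).** At the terminal state $Z-S=-a$. By induction, every state satisfies
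$$Z(x)\ge S(x)-a-T\eta.\tag{9}$$
Since $S\ge0$, (7) and (9) give $W^\mu\ge W^*-a-2T\eta\ge W^*-\varepsilon$.

Since $Z\le T$, (9) also gives $S\le2T$. Taking logarithms and using $\ln(2T/a)\le\ell$,
$$F\le\frac{\ell+\kappa T}{\theta}=\frac\ell\theta+\frac{\theta\xi^2T}2+T\eta=\xi\sqrt{2T\ell}+T\eta .$$
By (7), $V^\mu-V^*\le\varepsilon/\sqrt2+\varepsilon/60\le\varepsilon$. ∎

### A.4 Proofs of Corollary 4 and Theorem 5

Both proofs use a standard discrete form of Khasminskii's lemma.

**Lemma 8.** *Let $0\le f\le b$, and let $\pi\in\Pi_M$ satisfy $\mathbb E_x^\pi\sum f\le b$ for all $x$. Then $\mathbb P_x^\pi(\sum f>3jb)\le2^{-j}$ for every integer $j\ge1$.*

*Proof.* Cut the trajectory into segments, completing a segment as soon as its sum exceeds $2b$. Each segment has sum at most $3b$. By the Markov property and Markov's inequality, each is completed with conditional probability at most $1/2$. A total above $3jb$ requires $j$ completed segments. ∎

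*Proof of Corollary 4.* Let $\mu$ be the policy of Theorem 3, on the event used in its proof. Its actions satisfy $\Delta\le2\xi\le\varepsilon$, and $\mathbb E^\mu_x\sum\Delta=V^\mu(x)-V^*(x)\le\varepsilon$ for all $x$.

Draw a deterministic policy $\pi$ by sampling $\pi(x)\sim\mu(x)$ independently at each state. No state is visited twice, so the trajectory law of $\pi$, averaged over the draw, is that of $\mu$. In particular $W^\pi(x_0)\in[0,T]$ has mean $W^\mu(x_0)$, and so
$$\mathbb P\big(W^\pi(x_0)\ge W^\mu(x_0)-\varepsilon\big)\ge\varepsilon/T .$$
Lemma 8 gives $\mathbb E^\mu_{x_0}(\sum\Delta-3j\varepsilon)_+\le T\varepsilon2^{-j}$. By the inequalities of Jensen and Markov,
$$\mathbb P\big(V^\pi(x_0)-V^*(x_0)>(3j+1)\varepsilon\big)\le T2^{-j}.$$

Draw $N=\lceil(T/\varepsilon)\ln(4/\delta)\rceil$ policies and put $j=\lceil\log_2(4NT/\delta)\rceil$. With probability at least $1-\delta/2$, all have excess cost at most $(3j+1)\varepsilon$ at $x_0$, and one has reward at least $W^*(x_0)-2\varepsilon$.

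Evaluate all $N$ policies by backward recursion on $CT^4(\iota+\ln N)/\varepsilon^2$ fresh samples per pair. As in (6) and (7), with probability at least $1-\delta/4$ every reward estimate is within $\varepsilon/2$. The policy with the best estimate then has reward at least $W^*(x_0)-3\varepsilon$. Dividing $\delta$ by two and $\varepsilon$ by a logarithmic factor completes the proof. ∎

*Proof of Theorem 5.* The proof of Lemma 1 does not use independence between pairs of the same stage. It therefore applies to the augmented model with shared samples, which has at most $M(B+1)$ random pairs. The assumption on $n$ makes $(3\ell+2)\xi\le\varepsilon$.

Every augmented trajectory satisfies $\sum g\le(\xi/T)(B+T)=(3\ell+1)\xi$. Lemma 1(b) gives the cost bound.

By Lemma 1(c) and Lemma 8, a trajectory of $\pi^*$ has $\sum d\le B$ with probability at least $1-2^{-\ell}$. The augmented policy that follows $\pi^*$ whenever it is allowed to thus earns at least $W^*(x)-T2^{-\ell}\ge W^*(x)-\varepsilon/4$ from $(x,B)$. The second sweep loses at most a further $\xi$. ∎

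### A.5 Proof of Theorem 6

Put $h=\lfloor T/3\rfloor$ and $A=\lfloor M/T\rfloor$. Then $A\ge T^2$ and $\ln A\ge\frac12\ln M$. For each policy class we choose $\zeta\in(0,2\varepsilon]$ and show that no learner succeeds with
$$n\le\frac{h^3\ln A}{64\,\zeta^2}.\tag{10}$$
We may give the learner all $n$ samples of every pair in advance.

**Step 1 (A hidden saving).** We hide one good action at each stage, as is usual in lower bounds for MDPs, and use the second moment method of [3].

A *test* has one decision state at each stage $h,\dots,2h-1$, each with $A$ actions. Every action continues with probability $1-1/h$, exits safely with probability $1/(2h)$, and exits with a penalty with probability $1/(2h)$. The penalty is a unit cost at each of the stages $2h,\dots,3h-1$. A test has no other costs and no rewards. Put
$$\omega=1-(1-1/h)^h\ge\tfrac12,\qquad\alpha=\frac{\zeta}{h\omega}\le\frac{2\zeta}h,\qquad w_i=\frac{(1-1/h)^{i-1}}{h\omega}\quad(1\le i\le h).$$
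The $w_i$ sum to one, and every policy has cost $h\omega/2$ from the entrance of the test.

In a *planted* test, one action $u_i$ at the $i$-th decision state moves probability $\alpha/h$ from the penalty exit to the safe exit. The $u_i$ are independent and uniform. Let $\nu_i$ be the law of a policy's $i$-th action, given that it reaches that state. Continuation probabilities do not depend on the action, so $\nu_i$ is determined by the policy alone. The cost from the entrance is
$$h\omega/2-\zeta\sum_iw_i\nu_i(u_i).\tag{11}$$
Thus planting lowers the optimal cost by exactly $\zeta$.

Let $L_{i,u}$ be the likelihood ratio of the $n$ samples at pair $(i,u)$, planted against unplanted. Under the unplanted law these ratios are independent with mean one, and (10) gives
$$\mathbb E L_{i,u}^2=(1+4\alpha^2/h)^n\le e^{16n\zeta^2/h^3}\le A^{1/4}.\tag{12}$$
The likelihood ratio of a planted test is $\prod_i\big(A^{-1}\sum_uL_{i,u}\big)$. Its second moment is at most $(1+A^{-3/4})^h\le e^{1/\sqrt T}$. For $T_0$ large, the data from planted and unplanted tests are therefore within total variation distance $1/20$.

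**Step 2 (The class $\Pi_H$).** Take one planted test, preceded by $h$ idle stages, with $\zeta=2\varepsilon$. By (11), success requires $\sum_iw_i\nu_i(u_i)\ge1/2$.

Let $\mathbb E_i$ denote expectation when the $i$-th decision state is unplanted and the others are planted at random. For the learner's output, Cauchy–Schwarz and (12) give
$$\mathbb E\,\nu_i(u_i)=\frac1A\,\mathbb E_i\sum_uL_{i,u}\nu_i(u)\le\frac1A\Big(\sum_u\mathbb E_iL_{i,u}^2\Big)^{1/2}\le A^{-3/8}.$$
The success probability is at most $2A^{-3/8}<2/3$. This proves the bound for $\Pi_H$.

**Step 3 (Reduction for Markov policies).** A *network* is a deterministic model on stages $0,\dots,h-1$ in which each state has a color $\sigma\in\{0,1\}$. An *ordinary* action has cost zero and keeps the color. A *toll* action has cost $\zeta$ and changes the color. Every state has an ordinary action. At stage $h$, a path of color $\sigma$ enters test number $\sigma$. The resulting model has $2hA\le M$ random pairs.

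For a Markov policy $\mu$, let $G^\mu(x)$ be the expected total toll from $x$. Let $W_1(x)$ be the largest reward of a path from $x$ with at most one toll.

*Claim.* If a learner with output in $\Pi\subseteq\Pi_M$ succeeds under (10), then for every network some $\mu\in\Pi$ satisfies
$$G^\mu(x)\le\varepsilon+\zeta,\qquad W^\mu(x)\ge W_1(x)-\varepsilon\qquad\text{at every network state.}\tag{13}$$

Suppose only test $\sigma$ is planted, and put $v=h\omega/2-\zeta$. By backward induction, $V^*=v$ on color $\sigma$ and $V^*=v+\zeta$ on the other color. Ordinary actions are optimal on color $\sigma$, and all actions are optimal on the other color. Hence $W^*\ge W_1$ on color $1-\sigma$. Also $V^\mu\ge G^\mu+v$ everywhere.

An $\varepsilon$-optimal policy therefore satisfies the first inequality of (13) everywhere, and the second on color $1-\sigma$. Let $E_\sigma$ be the event that the output has these two properties. It depends on the output only, and not on the planted actions. It has probability at least $2/3$ when test $\sigma$ is planted.

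By Step 1, the data laws for $\sigma=0$ and $\sigma=1$ are within total variation distance $1/10$. Under either, $E_0\cap E_1$ has probability at least $1/3-1/10>0$. This proves the claim.

**Step 4 (The class $\Pi_{MD}$).** Take $\zeta=2\varepsilon/h$. The network has a chain $y_0,\dots,y_{h-1}$ of alternating colors. At $y_t$ one can pay a toll, earn reward $1$ and continue along the chain. Alternatively one can stop, which leads to an idle path of the same color with no reward.

Here $W_1(y_t)=1$, so a deterministic policy satisfying (13) must continue at every $y_t$. Then $G^\mu(y_0)=h\zeta=2\varepsilon>\varepsilon+\zeta$, a contradiction. Hence $n^*(\Pi_{MD})>h^5\ln A/(256\varepsilon^2)$.

**Step 5 (A network for $\Pi_M$).** We build a network containing many reward patterns, and then select a pattern on which a given policy violates (13). Set
$$p=\min\Big\{\Big\lfloor\ln\frac1{16\varepsilon}\Big\rfloor,\Big\lfloor\frac h8\Big\rfloor\Big\},\quad K=\Big\lfloor\sqrt{\frac h{8p}}\Big\rfloor,\quad J=pK,\quad\zeta=\frac{13\varepsilon}J,\quad\gamma=\frac{\varepsilon}{2J+1}.$$
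For $T_0$ large we have $p\ge2$, $K\ge1$ and $J\ge\sqrt{hp/32}\ge13$. In particular $\zeta\le\varepsilon$.

The *positions* are $(\sigma,i)$ for $0\le i\le J$, together with one idle position of each color. From $(\sigma,i)$ there are ordinary moves to $(\sigma,i\pm1)$, when these exist, and a toll move to $(1-\sigma,i)$. From $(\sigma,0)$ one can also stop, by moving to the idle position of color $\sigma$. An idle position has only the move that stays there.

A *table* assigns to each move a multiple of $\gamma$ in $[-1/2,1/2]$. A state at stage $t$ is a position together with a list of tables $(r_t,\dots,r_{h-1})$. A move earns $1/2$ plus its entry in $r_t$, and deletes $r_t$ from the list. All lists are included, so the network is fixed before the learner acts. The constant $1/2$ cancels in (13), and we omit it below.

Suppose $\mu\in\Pi_M$ satisfies (13), so that $0\le G^\mu\le2\varepsilon$. Put $q=1+1/K$. Give position $(\sigma,i)$ the price $\lambda_i=K(q^i-1)$, and give idle positions price zero. Write $\lambda(z)$ for the price of position $z$. Note that $\lambda_0=0$ and $\lambda_i-\lambda_{i-1}=q^{i-1}$.

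We select tables backward. Suppose $r_{t+1},\dots,r_{h-1}$ have been chosen. Let $G_{t+1}(z)$ and $W_{t+1}(z)$ be the expected toll and reward of $\mu$ from position $z$ with this list, where $G_h=W_h=0$. For a move $z\to z'$ of cost $b\in\{0,\zeta\}$, let $r_t(z\to z')$ be the largest multiple of $\gamma$ not exceeding
$$\lambda(z)\big(b+G_{t+1}(z')\big)-W_{t+1}(z').$$
Successor states do not contain $r_t$, so this definition is not circular. Averaging over the move chosen by $\mu$ gives, whatever its probabilities,
$$-\gamma\le W_t(z)-\lambda(z)G_t(z)\le0.\tag{14}$$
By (14) at stage $t+1$, which is trivial when $t+1=h$,
$$\big|\,r_t(z\to z')-\lambda(z)b-(\lambda(z)-\lambda(z'))\,G_{t+1}(z')\,\big|\le\gamma.\tag{15}$$
Since $q^J\le e^p$, this gives
$$|r_t|\le\max\{\lambda_J\zeta,\ 2\varepsilon q^J\}+\gamma\le8e^p\varepsilon\le\tfrac12 .$$
So $r_t$ is a valid table and the induction continues. Stopping and idling receive the entry zero.

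**Step 6 (Averaging over one-toll paths).** Put $m=J(2K+3)$. Fix a color $\sigma$, a stage $0\le t<m$ and a level $1\le j\le J$. Start at $(\sigma,0)$ at stage $t$ with the selected tables. Climb to level $j$, pay one toll, descend to level $0$, and stop. This path fits in the network, because $m+2J+1\le8pK^2\le h$.

By (13) and (14), its reward is at most $W_t(\sigma,0)+\varepsilon\le\varepsilon$. Apply (15) to its $2j+1$ moves before stopping, and use $(2j+1)\gamma\le\varepsilon$:
$$\lambda_j\zeta\le2\varepsilon+\sum_{i=1}^jq^{i-1}\Big(G_{t+i}(\sigma,i)-G_{t+2j+2-i}(1-\sigma,i-1)\Big).\tag{16}$$

Let $\bar G_i\in[0,2\varepsilon]$ be the average of $G_{t+i}(\sigma,i)$ over $\sigma\in\{0,1\}$ and $0\le t<m$. The average of the subtracted term in (16) is the average defining $\bar G_{i-1}$, with the time window shifted by $2(j-i)+3$. It is therefore at least $\bar G_{i-1}-2\varepsilon(2(j-i)+3)/m$.

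Put $s_k=q^{-k-1}/K$, so that $\sum_{k\ge0}s_k=1$ and $\sum_{k\ge0}ks_k=K$. Average (16) over $\sigma$ and $t$, divide by $Kq^j$, and write $k=j-i$:
$$(1-q^{-j})\zeta\le\frac{2\varepsilon q^{-j}}K+\sum_{k=0}^{j-1}s_k\big(\bar G_{j-k}-\bar G_{j-k-1}\big)+\frac{2\varepsilon(2K+3)}m .$$
Now sum over $j=1,\dots,J$. We have $\sum_jq^{-j}\le K$. The middle terms telescope to $\sum_{k<J}s_k(\bar G_{J-k}-\bar G_0)\le2\varepsilon$, and the last term equals $2\varepsilon/J$. Hence
$$(J-K)\zeta\le6\varepsilon .$$
But $J-K\ge J/2$ and $\zeta=13\varepsilon/J$, a contradiction.

So no randomized Markov policy satisfies (13), and (10) fails for every successful learner. Therefore
$$n^*(\Pi_M)>\frac{h^3J^2\ln A}{64\cdot169\,\varepsilon^2}.$$
Since $J^2\ge hp/32$ and $p\ge c\min\{T,\ln(1/\varepsilon)\}$, the theorem follows. ∎
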